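# A Short Proof of Strong Convergence of a Viscosity Algorithm for Mixed Equilibrium Problems, Fixed-Point Problems, and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Chamnarnpan and Kumam. Their algorithm seeks a common solution of finitely many monotone mixed equilibrium problems, a variational inclusion, and countably many fixed-point problems in a real Hilbert space. The proof uses one scalar recursion and one weak compactness argument. It needs no preliminary boundedness or asymptotic regularity step and no distinction between monotone and nonmonotone cases. The summable-variation hypotheses are not used: the step sizes need only tend to zero and have divergent sum, and the equilibrium parameters need only be bounded away from zero. We take the weights of the $W$-mappings in $(0,1)$ and, for the minimization statement only, take the linear operator to be self-adjoint. Examples show that the statements can fail otherwise.

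## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the metric projection onto $C$. Given $F_1,\dots,F_N:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the $i$th *mixed equilibrium problem* has solution set

$$\operatorname{MEP}(F_i)=\{x\in C: F_i(x,y)+\varphi(y)-\varphi(x)\ge0\ \ \forall y\in C\}.\tag{1.1}$$

A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. For a maximal monotone $M:H\to2^H$, the solutions in $C$ of the associated *variational inclusion* form the set

$$I(B,M)=\{x\in C:0\in Bx+Mx\}.\tag{1.2}$$

We write $J_{M,\lambda}=(I+\lambda M)^{-1}:H\to H$ for the resolvent of $M$. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Let $T_1,T_2,\dots:H\to H$ be nonexpansive, that is, $1$-Lipschitz, with fixed-point sets $F(T_k)$. For weights $\lambda_k\in(0,1)$, the *$W$-mappings* of Shimoji and Takahashi [1] are defined by

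$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}.\tag{1.3}$$

In 2000, Moudafi [2] used a contraction $f$ to select a particular fixed point of a nonexpansive mapping $S$. In 2006, Marino and Xu [3] brought in a strongly positive operator through the iteration $x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Sx_n$. In 2011, He, Liu, and Cho [4] combined $W$-mappings with a system of equilibrium problems.

In 2012, Chamnarnpan and Kumam [5] added a variational inclusion. Their algorithm starts from $x_1\in C$. At stage $n$, it sets $u_n^0=x_n$ and takes $u_n^1,\dots,u_n^N\in C$ with

$$F_i(u_n^i,y)+\varphi(y)-\varphi(u_n^i)+\frac1{r_{i,n}}\langle y-u_n^i,u_n^i-u_n^{i-1}\rangle\ge0\qquad\forall y\in C.\tag{1.4}$$

In their notation, $u_n^i=K^{F_i}_{r_{i,n}}u_n^{i-1}$. With $u_n=u_n^N$, the stage ends with

$$y_n=J_{M,\lambda}(u_n-\lambda Bu_n),\qquad z_n=W_ny_n,\qquad x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)z_n\big].\tag{1.5}$$

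Their Theorem 3.1 asserts strong convergence to a common solution. Its six-step proof first establishes boundedness and then obtains $x_{n+1}-x_n\to0$ from summable-variation conditions on the parameters.

Such conditions are known to be avoidable for suitably regular sequences of operators; see Aoyama and Kohsaka [6], Cegielski, Reich, and Zalas [7], and Aoyama and Toyoda [8]. The usual device, used for instance in [8], is Maingé's lemma [9] on the indices at which the error increases.

The closest proof we know is the recent one of Sulaver [10, Theorem 4.3]. It treats a related scheme, with no operator $A$ and with projected forward steps in place of the inclusion, and it allows all weights in $(0,1)$. That proof bounds the iterates and transfers every residual to $x_n$, which involves comparing resolvents with different parameters. It then argues separately according to whether the error is eventually nonincreasing.

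In this paper, we prove the theorem of [5] without any of these steps. For a suitable point $q$, the error $a_n=\|x_n-q\|^2$ satisfies, for large $n$,

$$a_{n+1}\le(1-\mu\epsilon_n)a_n+\epsilon_nt_n,\qquad t_n=2\langle v,z_n-q\rangle+L\epsilon_n-\frac\mu2a_n-\frac{D_n}{2\epsilon_n},$$

where $\mu,L>0$ and $v\in H$ are fixed and $D_n$ is a weighted sum of the squared residuals of stage $n$. The point is to keep *both* negative terms in $t_n$. Along any subsequence on which $t_n>0$, the first forces boundedness and the second forces $D_n\to0$. A single weak limit then gives $\limsup t_n\le0$.

The ingredients have earlier sources. Lemma 2.1 is Browder's demiclosedness principle [11], Lemma 2.2 is a known averagedness estimate (see [12]), and Lemma 2.3 appears in [10, Theorem 3.1]. The last lines of Step 4 are the usual proof of Xu's lemma [13]. Dividing a residual by the step size is a device we recall from work on the split feasibility problem, for example [14]. Our contribution is the shorter argument assembled from them. All of these ingredients are proved below.

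## 2. Preliminaries

We take for granted the contraction principle, weak sequential compactness of bounded sets, and the weak closedness of closed convex sets. The last fact makes convex lower semicontinuous functions on $C$ weakly lower semicontinuous. We also use that the projection onto a nonempty closed convex set $K$ is nonexpansive and that, for $q\in K$,

$$q=P_Kx\iff\langle x-q,p-q\rangle\le0\quad\forall p\in K.\tag{2.1}$$

Weak convergence is written $\rightharpoonup$. Each bifunction is assumed to satisfy two conditions, labelled as in [5]:

- **(A2)** $F_i(x,y)+F_i(y,x)\le0$ for all $x,y\in C$;
- **(A3)** $F_i(\cdot,y)$ is weakly upper semicontinuous for every $y\in C$.

The remaining conditions on $F_i$ in [5] guarantee that (1.4) can be solved. We do not need them, because our proof applies to any sequences satisfying (1.4) and (1.5).

**Lemma 2.1.** *Let $K\subset H$, let $T:K\to H$ be nonexpansive, and let $w_n,w\in K$. If $w_n\rightharpoonup w$ and $Tw_n-w_n\to0$, then $Tw=w$.*

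*Proof.* Put $e_n=(Tw_n-w_n)+(w-Tw)$, so that $e_n\to w-Tw$. Then

$$0\ge\|Tw_n-Tw\|^2-\|w_n-w\|^2=2\langle w_n-w,e_n\rangle+\|e_n\|^2\longrightarrow\|w-Tw\|^2.\qquad\square$$

**Lemma 2.2.** *Let $B$ be $\beta$-inverse-strongly monotone, $M$ maximal monotone, and $0<\lambda<2\beta$. Put $R=J_{M,\lambda}(I-\lambda B):C\to H$ and $\nu=1-\lambda/(2\beta)>0$. Then $F(R)=I(B,M)$ and*

$$\|Ru-Ru'\|^2+\nu\|(u-Ru)-(u'-Ru')\|^2\le\|u-u'\|^2\qquad(u,u'\in C).\tag{2.2}$$

*Proof.* The relation $y=Ru$ means $u-y-\lambda Bu\in\lambda My$, which gives the first claim. Put $b=Bu-Bu'$, $d=Ru-Ru'$, and $e=u-u'-d$. Monotonicity of $M$ gives $\langle e-\lambda b,d\rangle\ge0$, so

$$\langle e,d\rangle\ge\lambda\langle b,u-u'-e\rangle\ge\lambda\beta\|b\|^2-\lambda\|b\|\|e\|\ge-\frac{\lambda}{4\beta}\|e\|^2.$$

Hence $\|u-u'\|^2=\|d+e\|^2\ge\|d\|^2+\nu\|e\|^2$. $\square$

**Lemma 2.3.** *Let $p\in\bigcap_kF(T_k)$ and $y\in H$. Put $s_k=T_kU_{n,k+1}y-y$ and $c_k=\lambda_1\cdots\lambda_k(1-\lambda_k)>0$. Then*

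$$\|W_ny-p\|^2+\sum_{k=1}^nc_k\|s_k\|^2\le\|y-p\|^2.\tag{2.3}$$

*Proof.* Let $E_k=\|y-p\|^2-\|U_{n,k}y-p\|^2$. Expanding the square of the convex combination in (1.3) gives

$$\|U_{n,k}y-p\|^2=\lambda_k\|T_kU_{n,k+1}y-p\|^2+(1-\lambda_k)\|y-p\|^2-\lambda_k(1-\lambda_k)\|s_k\|^2.$$

Since $T_k$ is nonexpansive and fixes $p$, we obtain $E_k\ge\lambda_kE_{k+1}+\lambda_k(1-\lambda_k)\|s_k\|^2$. Iterate from $k=1$ to $k=n$ and use $E_{n+1}=0$. $\square$

## 3. Strong Convergence Theorems

**Theorem 3.1.** *Let $F_1,\dots,F_N$ satisfy (A2) and (A3), and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $B$ be $\beta$-inverse-strongly monotone, $M$ maximal monotone, and $0<\lambda<2\beta$. Let $f:C\to C$ be a contraction with constant $\alpha\in(0,1)$, let $A$ be strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Let $W_n$ be given by (1.3), with $T_k$ nonexpansive and $0<\lambda_k<1$. Suppose that*

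$$\theta:=\bigcap_{k=1}^\infty F(T_k)\cap\bigcap_{i=1}^N\operatorname{MEP}(F_i)\cap I(B,M)\neq\emptyset$$

*and that*

- **(C1)** $\epsilon_n\in(0,1)$, $\epsilon_n\to0$, *and* $\sum_n\epsilon_n=\infty$;
- **(C2)** $\inf_{i,n}r_{i,n}>0$.

*Then every sequence $\{x_n\}$ satisfying (1.4) and (1.5) converges strongly to the unique $q\in\theta$ such that*

$$\langle(\gamma f-A)q,p-q\rangle\le0\qquad\forall p\in\theta,\tag{3.1}$$

*and $q=P_\theta(\gamma f+I-A)(q)$. If, in addition, $A$ is self-adjoint and $h'=\gamma f$ on $C$, then $q$ is the unique minimizer over $\theta$ of $\Phi(x)=\frac12\langle Ax,x\rangle-h(x)$.*

*Proof.* Let $\Omega\subset C$ be the closed convex hull of $\theta$. Working with $\Omega$ spares us from checking that $\theta$ is closed and convex. Put $s_{n,k}=T_kU_{n,k+1}y_n-y_n$ and

$$D_n=\sum_{i=1}^N\|u_n^i-u_n^{i-1}\|^2+\nu\|y_n-u_n\|^2+\sum_{k=1}^nc_k\|s_{n,k}\|^2.$$

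**Step 1.** *We have*

$$\|z_n-p\|^2+D_n\le\|x_n-p\|^2\qquad\forall p\in\Omega.\tag{3.2}$$

Let $p\in\theta$. Add (1.4) with $y=p$ to the inequality $F_i(p,u_n^i)+\varphi(u_n^i)-\varphi(p)\ge0$. By (A2), we get $\langle p-u_n^i,u_n^i-u_n^{i-1}\rangle\ge0$, that is,

$$\|u_n^i-p\|^2+\|u_n^i-u_n^{i-1}\|^2\le\|u_n^{i-1}-p\|^2.$$

Sum over $i$, and add (2.2) for the pair $(u_n,p)$ and (2.3) for $y=y_n$. This proves (3.2) on $\theta$. The function $p\mapsto\|x_n-p\|^2-\|z_n-p\|^2$ is continuous and affine, so (3.2) extends to $\Omega$.

**Step 2.** *If $D_n\to0$ and $x_n\rightharpoonup w$ along a subsequence, then $w\in\theta$ and $z_n\rightharpoonup w$ along it.*

All limits in this step are taken along that subsequence. The vectors $u_n^i-u_n^{i-1}$, $y_n-u_n$, and $s_{n,k}$ (for fixed $k$) tend to zero. Also $U_{n,k}y_n-y_n=\lambda_ks_{n,k}$, and in particular $z_n-y_n=\lambda_1s_{n,1}$. Hence $u_n^i$, $y_n$, and $z_n$ all converge weakly to $w$, and $w\in C$.

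By (C2), the last term of (1.4) tends to zero. Taking the upper limit in (1.4), with (A3) and the weak lower semicontinuity of $\varphi$, gives $w\in\operatorname{MEP}(F_i)$. Next, $Ru_n-u_n=y_n-u_n\to0$ and, for fixed $k$ and $n>k$,

$$\|T_ky_n-y_n\|\le\|y_n-U_{n,k+1}y_n\|+\|s_{n,k}\|=\lambda_{k+1}\|s_{n,k+1}\|+\|s_{n,k}\|\longrightarrow0.$$

Since $R$ is nonexpansive by (2.2), Lemma 2.1 gives $Rw=w$ and $T_kw=w$ for every $k$. Thus $w\in\theta$.

**Step 3.** *The point $q$ and the recursion.*

Put $\mu=\bar\gamma-\gamma\alpha>0$ and $\ell=\|A\|+\gamma\alpha$. The mapping $G=A-\gamma f$ is $\ell$-Lipschitz on $C$ and satisfies

$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2.\tag{3.3}$$

Therefore $\|(I-\tau G)x-(I-\tau G)y\|^2\le(1-2\tau\mu+\tau^2\ell^2)\|x-y\|^2$, and $P_\Omega(I-\tau G)$ is a contraction of $\Omega$ for small $\tau>0$. Let $q$ be its fixed point, and put $v=-Gq$. By (2.1),

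$$\langle v,p-q\rangle\le0\qquad\forall p\in\Omega.\tag{3.4}$$

Write $a_n=\|x_n-q\|^2$ and

$$g_n=Az_n-\gamma f(x_n)=A(z_n-q)-\gamma\big(f(x_n)-f(q)\big)-v.$$

By (3.2), $\|z_n-q\|^2\le a_n-D_n\le a_n$. With $L=\ell^2+\|v\|^2$, it follows that

$$\|g_n\|^2\le L(1+a_n),\qquad\langle g_n,z_n-q\rangle\ge\bar\gamma\|z_n-q\|^2-\gamma\alpha a_n-\langle v,z_n-q\rangle.$$

Let $n$ be so large that $4\bar\gamma\epsilon_n\le1$ and $2L\epsilon_n\le\mu$. Since $x_{n+1}=P_C(z_n-\epsilon_ng_n)$ and $q\in C$,

$$\begin{aligned}
a_{n+1}&\le\|z_n-q-\epsilon_ng_n\|^2\\
&\le(1-2\bar\gamma\epsilon_n)(a_n-D_n)+2\gamma\alpha\epsilon_na_n+2\epsilon_n\langle v,z_n-q\rangle+L\epsilon_n^2(1+a_n)\\
&\le(1-\mu\epsilon_n)a_n+\epsilon_nt_n,
\end{aligned}\tag{3.5}$$

where

$$t_n=2\langle v,z_n-q\rangle+L\epsilon_n-\frac\mu2a_n-\frac{D_n}{2\epsilon_n}.$$

**Step 4.** *We have $x_n\to q$.*

Fix $\delta>0$, and suppose that $t_n>\mu\delta$ along a subsequence. Along it,

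$$\frac\mu2a_n+\frac{D_n}{2\epsilon_n}\le2\|v\|\sqrt{a_n}+L.$$

This inequality bounds $a_n$, and then $D_n/\epsilon_n$, so $D_n\to0$. Pass to a further subsequence with $x_n\rightharpoonup w$. Step 2 and (3.4) now give

$$\mu\delta\le\limsup t_n\le2\langle v,w-q\rangle\le0,$$

a contradiction.

Hence there is an $m$ such that (3.5) holds and $t_n\le\mu\delta$ for all $n\ge m$. For these $n$, we have $0<\mu\epsilon_n<1$ and

$$a_{n+1}-\delta\le(1-\mu\epsilon_n)(a_n-\delta)\le\dots\le(a_m-\delta)\prod_{j=m}^n(1-\mu\epsilon_j).$$

The product tends to zero by (C1). Thus $\limsup a_n\le\delta$ for every $\delta>0$.

**Step 5.** *Properties of the limit.*

Since $0\le D_n\le a_n\to0$, Step 2 gives $q\in\theta$. Then (3.4) yields (3.1). It also gives $q=P_\Omega(q+v)$, so $q$ is the unique point of $\theta$ nearest to $q+v=(\gamma f+I-A)q$. If $q'\in\theta$ also solves (3.1), adding the two inequalities and using (3.3) gives $q'=q$.

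Finally, if $A$ is self-adjoint and $h'=\gamma f$, then $\Phi'=G$ on $C$. For $p\in\theta$, (3.3) and (3.1) give

$$\Phi(p)-\Phi(q)=\int_0^1\big\langle G(q+t(p-q)),p-q\big\rangle\,dt\ge\frac\mu2\|p-q\|^2.\qquad\square$$

**Corollary 3.2.** *Let $A,B,f,\gamma,\lambda,W_n$, and $\epsilon_n$ be as in Theorem 3.1. Put $\operatorname{VI}(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \forall y\in C\}$, and suppose that $\theta:=\bigcap_kF(T_k)\cap\operatorname{VI}(C,B)\ne\emptyset$. For every $x_1\in C$, the sequence*

$$x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_nP_C(x_n-\lambda Bx_n)\big]$$

*converges strongly to the solution of (3.1) in $\theta$.*

*Proof.* Take $F_i=0$, $\varphi=0$, $r_{i,n}=1$, and $u_n^i=x_n$. Let $M$ be the normal cone operator of $C$, whose resolvent is $P_C$. $\square$

**Remark 3.3.** Theorem 3.1 contains [5, Theorem 3.1], where the conditions on $r_n$ are read as applying to each $r_{i,n}$. We have not used the summable-variation conditions, an upper bound on $r_{i,n}$, a bound $\lambda_k\le b<1$, or the extra assumption on $\|I-A\|$ made at the start of the proof in [5].

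Two conventions left implicit in [5] have been made explicit. The text of [5] formally allows $\lambda_k=0$, and it does not say that $A$ is self-adjoint. Section 5 shows that the convergence statement can fail in the first situation and the minimization statement in the second.

## 4. Applications

A mapping $S:C\to C$ is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).\tag{4.1}$$

**Theorem 4.1.** *Let $F_i,\varphi,A,f,\gamma,W_n,\epsilon_n$, and $r_{i,n}$ be as in Theorem 3.1. Let $S$ satisfy (4.1), let $0<\lambda<1-\kappa$, and suppose that*

$$\theta:=\bigcap_kF(T_k)\cap\bigcap_i\operatorname{MEP}(F_i)\cap F(S)\ne\emptyset.$$

*If $x_1\in C$, $u_n$ is given by (1.4), and*

$$x_{n+1}=P_C\big[\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)W_n\big((1-\lambda)u_n+\lambda Su_n\big)\big],$$

*then $\{x_n\}$ converges strongly to the solution of (3.1) in $\theta$.*

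*Proof.* Expanding (4.1) shows that $B=I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Apply Theorem 3.1 with $M=0$, for which $J_{M,\lambda}=I$ and $I(B,M)=F(S)$. $\square$

## 5. Numerical Examples

Both examples can be computed exactly. In each, $F_i=0$, $\varphi=0$, $B=0$, $M=0$, $\gamma=1$, and $\epsilon_n=1/(n+1)$. In particular, $y_n=x_n$.

**Example 5.1** (the weights; compare [10, Proposition 4.7]). Let $H=\mathbb R$, $C=[-1,1]$, $A=I$, $f\equiv1$, and $x_1=1$. Take $T_1=0$ and $T_k=I$ for $k\ge2$. Then $\theta=\{0\}$, $W_n=(1-\lambda_1)I$, and

$$(n+1)x_{n+1}=1+(1-\lambda_1)\,nx_n.$$

For $0<\lambda_1<1$, this gives

$$x_n=\frac{1-(1-\lambda_1)^n}{n\lambda_1}\longrightarrow0,$$

in agreement with Theorem 3.1. For $\lambda_1=0$, however, $x_n=1$ for all $n$.

Weights equal to $1$ can also destroy the conclusion. Take instead $T_1=T_2=-I$, $\lambda_1=\lambda_2=1$, and $T_k=I$ for $k\ge3$. Again $\theta=\{0\}$, but $W_1=-I$ and $W_n=I$ for $n\ge2$. Hence $x_n=1-2/n$ for $n\ge2$, and $x_n\to1$.

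**Example 5.2** (self-adjointness). Let $C=H=\mathbb R^2$, $T_k=I$ for all $k$, $f\equiv(2,0)$, and $A(\xi,\eta)=(\xi-\eta,\xi+\eta)$. Then $\langle Ax,x\rangle=\|x\|^2$ and $\theta=\mathbb R^2$. By Theorem 3.1, the iterates converge to $A^{-1}(2,0)=(1,-1)$. The function $\Phi(\xi,\eta)=\frac12(\xi^2+\eta^2)-2\xi$, on the other hand, is minimized at $(2,0)$.
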